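# Near the onset of chaos, random neural dynamics are almost orthogonal to every macroscopic fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unstable fixed points of a chaotic neural network are often regarded as the skeleton of its dynamics. We prove that this picture fails in large networks near the onset of chaos. Consider the Gaussian network with tanh units and gain $g=1+\epsilon$, with $\epsilon>0$ small, started from independent Gaussian currents of variance $\epsilon$. On any fixed time interval, with probability tending to one as the network grows, the cosine between the state and every fixed point of macroscopic norm is at most $C\sqrt\epsilon$ in absolute value. The constant $C$ is absolute, and the bound also covers all sufficiently slow points. Hence no fixed point is closer to the trajectory than the origin is, up to a factor $1-O(\epsilon)$. The proof combines a local-entropy inequality anchored on the trajectory with a time-uniform bound on the mean-field correlation time.

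## I. Introduction

Fixed points and slow points are standard tools for interpreting recurrent networks [1]. In the random network of Sompolinsky, Crisanti and Sommers [2], chaos sets in at gain $g=1$, where the expected number of fixed points also becomes exponentially large. Wainrib and Touboul therefore proposed that trajectories wander between the neighborhoods of unstable fixed points [3]. Wang and Huang [4], using the quasi-potential of Ref. [5], treat the fixed points as the support of the dynamics and ask where the dynamics are confined relative to them. Their replica calculation describes slow points around a reference fixed point. The trajectory itself does not enter it.

Other analytic comparisons examine trajectories and fixed points separately. Stubenrauch et al. found that typical fixed points lie on a smaller sphere than the trajectory [6]. Their simulations at larger gain nevertheless showed small angles to the nearest fixed points, which they interpreted as landmarks. Touboul recently established the expected number and radial distribution of the fixed points rigorously [7]. At $g=1+\epsilon$, the complexity is positive at every squared radius between $0$ and $\epsilon$, to leading order. The trajectory has squared radius about $\epsilon$, so radii cannot exclude close encounters. In a related model, Fournier et al. showed that the statistics of equilibria and of the attractor differ, and that the speed stays positive [8]. In the present model, the mean-field speed implies a separation of only order $\epsilon$ times the radius. For threshold-linear networks, the attractor has been reported to lie inside the region occupied by the equilibria [9].

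Here we bound the angle between the trajectory and all macroscopic fixed points at once, including atypical ones. For small $\epsilon$, Gaussian initial currents of variance $\epsilon$, and times that do not grow with the network size, this angle is $90^\circ$ up to an error $O(\sqrt\epsilon)$. The separation is thus almost as large as it can be. The main text explains the three ingredients and derives the theorem from them. Their proofs are in the appendices.

## II. Model

The currents of $N$ neurons obey

$$\dot{\mathbf x}=-\mathbf x+\mathbf J\phi(\mathbf x),\qquad \phi=\tanh. \tag{1}$$

The couplings $J_{ij}\sim\mathcal N(0,g^2/N)$, $i\ne j$, are independent, and $J_{ii}=0$. Throughout, $g=1+\epsilon>1$, and the $x_i(0)\sim\mathcal N(0,\epsilon)$ are independent of each other and of $\mathbf J$.

For vectors we write $\langle\mathbf u,\mathbf v\rangle=N^{-1}\sum_iu_iv_i$, and for random variables $\langle X,Y\rangle=\mathbb E XY$. Norms and cosines refer to these products. The quasi-potential [4,5] and the set of slow points are

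$$E(\mathbf y)=\frac N2\|\mathbf y-\mathbf J\phi(\mathbf y)\|^2,\qquad \mathcal S_\delta=\{\mathbf y:E(\mathbf y)\le N\delta^2/2\}.$$

Every fixed point belongs to every $\mathcal S_\delta$. "With high probability" means with probability tending to one as $N\to\infty$, all other parameters being fixed. The letters $c,C$ denote positive absolute constants, except in Appendix A, where they may depend on $g$.

Filling the diagonal with independent Gaussians changes $\mathbf J$ by $o(1)$ in operator norm. This changes speeds, and trajectories on bounded time intervals, by $o(1)$. In the proofs we therefore replace $\mathbf J\phi$ by $\mathbf Mf$, where $f=g\phi$ and all entries of $\mathbf M$ are independent $\mathcal N(0,1/N)$. With high probability $\|\mathbf M\|_{\rm op}\le3$.

## III. Mean-field trajectory and its memory

Let $\Omega$ be the probability space of an infinite sequence of independent standard Gaussians, and let $\mathcal G\subset L^2(\Omega)$ be their closed linear span. Choose $X_0\in\mathcal G$ with variance $\epsilon$, and a linear isometry $U:L^2(\Omega)\to\mathcal G\cap X_0^\perp$. The Lipschitz equation

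$$\dot X_t=-X_t+Uf(X_t) \tag{2}$$

defines the mean-field process of Ref. [2], because its input is Gaussian with covariance $\mathbb Ef(X_t)f(X_s)$.

The projection of $f(X_t)$ on $\mathcal G$ is $a_tX_t$, where $a_t=\mathbb Ef'(X_t)>0$. We remove this linear gain by setting

$$\theta=\int_0^ta_s\,ds,\qquad V_\theta=\epsilon^{-1/2}e^{t-\theta}X_t .$$

Then $\|V_0\|=1$ and

$$V_\theta'=-V_\theta+U(V_\theta+n_\theta),\qquad n_\theta=\epsilon^{-1/2}e^{t-\theta}\big(f(X_t)/a_t-X_t\big)\perp\mathcal G. \tag{3}$$

Define $\Psi(\theta,\theta')=\langle V_\theta,V_{\theta'}\rangle$, $D(\theta)=\|V_\theta\|^2$, and $\rho(\theta,\theta')=\cos(V_\theta,V_{\theta'})$.

**Proposition 1.** *There is an absolute constant $\mu>0$ such that, for all sufficiently small $\epsilon$ and all $0\le\theta'\le\theta$,*

$$0<\rho(\theta,\theta')\le Ce^{-\mu\epsilon(\theta-\theta')},\qquad 0\le\langle n_\theta,n_{\theta'}\rangle\le C\epsilon^2\Psi(\theta,\theta'), \tag{4}$$

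$$D(\theta)\ge c\epsilon,\qquad \int_0^{\theta'}\Psi(\theta',u)\,du\le CD(\theta)/\epsilon . \tag{5}$$

*Moreover, $\|X_t\|^2=(1+o(1))\epsilon$ as $\epsilon\to0$, uniformly in $t\ge\epsilon^{-2}$.*

The correlation time $1/\epsilon$ is known for the stationary mean-field solution [2,10]. Appendix C proves the bound for the initial value problem, without assuming convergence to that solution.

## IV. Local entropy anchored on the trajectory

We use the Franz–Parisi construction [4,11], with the whole trajectory as the reference. Fix a step $h\in(0,1)$ and an integer $K$. Let $\mathbf x^k$ and $X^k$, $0\le k\le K$, be the Euler approximations of Eqs. (1) and (2). Let $P$ be the orthogonal projection on

$$\mathcal V=\operatorname{span}\{f(X^0),\dots,f(X^{K-1})\}.$$

Call a random variable $Y$ on an extension of $\Omega$ *admissible* if

$$Y=UPf(Y)+bZ,\qquad b=\|f(Y)-Pf(Y)\|, \tag{6}$$

for some $Z$ satisfying

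$$H(Z):=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\Omega)\,\big\|\,\mathcal N(0,1)\big)\le\tfrac14\big(\mathbb Ef'(Y)^2-1\big)_+^2 . \tag{7}$$

The first term in Eq. (6) is the part of the recurrent input that the trajectory has already revealed. The remainder would be an independent Gaussian if the slow point had been chosen without looking further at the couplings. Equation (7) limits its deviation from this law by the logarithm of the Jacobian determinant.

**Proposition 2.** *Fix $g>1$, $h$, $K$, and $r,\alpha>0$. There is $\delta>0$ such that, with high probability, every $\mathbf y\in\mathcal S_\delta$ with $\|\mathbf y\|\ge r$ satisfies*

$$|\cos(\mathbf x^k,\mathbf y)|\le\alpha+\sup_{Y\ne0\ \rm admissible}|\cos(X^k,Y)|,\qquad 0\le k\le K.$$

Near the transition, maintaining the norm of a slow point uses up almost the whole allowance in Eq. (7). Very little remains for aligning with the trajectory.

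**Proposition 3.** *Let $\epsilon$ be sufficiently small, let $Y\neq0$ be admissible for some $h,K$, and put $\hat Y=Y/\|Y\|$. Then $|\langle\hat Y,V_0\rangle|\le C\epsilon$. There is also $\eta\in[\epsilon^2,C\epsilon]$ such that, for every $w\in\mathcal V$,*

$$\big|\langle\hat Y,\,Uw-(1-\eta)w_\parallel\rangle\big|\le C\epsilon\big(\sqrt\eta\,\|w\|+\|w_\perp\|\big). \tag{8}$$

*Here $w_\parallel$ is the projection of $w$ on $\mathcal G$, and $w_\perp=w-w_\parallel$.*

These propositions are proved in Appendices A and B.

## V. Results

### A. The trajectory is almost orthogonal to all macroscopic slow points

**Theorem.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $0<\epsilon<\epsilon_0$, $0<t_1<\infty$ and $r>0$. There is $\delta>0$ such that, with high probability, the trajectory of Sec. II satisfies*

$$|\cos(\mathbf x(t),\mathbf y)|\le C\sqrt\epsilon\quad\text{for all }t\le t_1\text{ and all }\mathbf y\in\mathcal S_\delta\text{ with }\|\mathbf y\|\ge r, \tag{9}$$

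*and, with no restriction on $\|\mathbf y\|$,*

$$(1-C\epsilon)\|\mathbf x(t)\|\le\min_{\mathbf y\in\mathcal S_\delta}\|\mathbf x(t)-\mathbf y\|\le\|\mathbf x(t)\|\quad\text{for all }t\le t_1. \tag{10}$$

*In particular, both statements hold for the exact fixed points.*

*Proof.* Take $h=t_1/K$, a nonzero admissible $Y$, and its $\eta$ from Proposition 3. For $\theta=\theta(t)$ with $t\le t_1$, set

$$w=\int_0^\theta e^{-\eta(\theta-u)}(V_u+n_u)\,du.$$

Equation (3) and integration by parts give

$$Uw-(1-\eta)w_\parallel=V_\theta-e^{-\eta\theta}V_0 .$$

By Proposition 1, $\|w_\perp\|\le C\epsilon\|w_\parallel\|$ and

$$\|w_\parallel\|^2\le2\int_0^\theta e^{-2\eta(\theta-u)}\int_0^u\Psi(u,u')\,du'\,du\le\frac{CD(\theta)}{\epsilon\eta}.$$

The Euler scheme converges, so the distance from $w$ to $\mathcal V$ tends to zero as $h\to0$, uniformly in $\eta$ and $t\le t_1$. Apply Eq. (8) to $Pw$ and use $\epsilon\le\sqrt\eta$. The unknown $\eta$ cancels:

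$$|\langle\hat Y,V_\theta\rangle|\le C\epsilon+C\sqrt{\epsilon D(\theta)}+o_h(1).$$

Since $D\ge c\epsilon$, we obtain $|\cos(X_t,Y)|\le C\sqrt\epsilon+o_h(1)$, uniformly in $Y$.

On the event $\|\mathbf M\|_{\rm op}\le3$, $\|\mathbf x(0)\|\le1$, the Euler error for Eq. (1) is $O(h)$ uniformly in $N$. Also, $\|\mathbf x^k\|\to\|X^k\|$ in probability (Appendix A), and $\|X_t\|\ge\sqrt\epsilon\,e^{-t_1}$ because $\langle X_t,X_0\rangle=\epsilon e^{-t}$. Choosing $h$ small and applying Proposition 2 with $\alpha=\sqrt\epsilon$ proves Eq. (9).

For Eq. (10), decrease $r$ until $r\le\frac12\epsilon^{3/2}e^{-t_1}$. If $\|\mathbf y\|\ge r$, Eq. (9) gives $\|\mathbf x-\mathbf y\|^2\ge(1-C^2\epsilon)\|\mathbf x\|^2$. Otherwise $\|\mathbf y\|\le\epsilon\|\mathbf x\|$, and the triangle inequality suffices. The upper bound comes from $\mathbf y=0$. ∎

The mechanism is a mismatch of time scales. Equation (8) makes the overlap with a slow point behave like the output of a low-pass filter with bandwidth $\eta$. The trajectory spreads its power over a band of width $\epsilon$. A slow point with larger $\eta$ admits more of this band, but the entropy bound lowers the power gain of its filter in the same proportion.

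### B. The separation is angular

The theorem does not come from a lack of slow points at the radius of the trajectory. For $g>1$, let $\Delta_*$ be the positive solution of $\Delta=\mathbb Ef(\sqrt\Delta\,z)^2$, where $z\sim\mathcal N(0,1)$. Expanding $\tanh$ gives $\Delta_*=\epsilon+O(\epsilon^2)$.

**Proposition 4.** *For every $g>1$ and $\delta>0$, with high probability $\mathcal S_\delta$ contains a point with $\big|\|\mathbf y\|^2-\Delta_*\big|\le\delta$.*

The proof is in Appendix D. By Proposition 1, these points have the same radius as the trajectory at times $t\ge\epsilon^{-2}$, to leading order. By the theorem, their distance from it is $\sqrt2+o(1)$ times that radius as $\epsilon\to0$. Two independent random points on the sphere have the same separation.

## VI. Concluding remarks

Close to the transition, and in the limit considered here, the trajectory does not visit the neighborhoods of fixed points. It also stays far from their radial projections onto its own sphere. The quasi-potential remains useful in a different role: its volume, computed conditionally on the trajectory, shows where slow points cannot be.

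The result has definite limits. The gain is close to one, so it does not contradict the simulations of Ref. [6] at $g=5$ and $N=100$. The initial law is the one in Sec. II. The time horizon is arbitrary but fixed before $N\to\infty$, so rare approaches at times growing with $N$ are not excluded. We have not proved that the exponent $1/2$ in Eq. (9) is optimal. Proposition 2 holds at every $g>1$ and may be a starting point for bounding the angle deeper in the chaotic phase.

## Appendix A: Proof of the local-entropy inequality

Write $\mathbf F(\mathbf y)=\mathbf y-\mathbf Mf(\mathbf y)$, and let $\gamma_T$ be the density of $\mathcal N(0,T\mathbf 1)$ on $\mathbb R^N$. The *weight* of a set is the integral of $\gamma_T(\mathbf F(\mathbf y))$ over it. Up to normalization, this is the Boltzmann weight of the quasi-potential. Put

$$\Sigma(\mathbf y)=\tfrac14\big(\|f'(\mathbf y)\|^2-1\big)_+^2,$$

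and fix a tolerance $\varsigma\in(0,1)$.

### 1. A uniform determinant bound

For diagonal $0\le\mathbf D\le g$, let $\mathbf A=\mathbf 1-\mathbf{MD}$ and $d=N^{-1}\operatorname{tr}\mathbf D^2$. We claim that there is $\tau\in(0,1)$ such that, with high probability and simultaneously for all $\mathbf D$,

$$\frac1{2N}\ln\det(\mathbf A^\top\mathbf A+\tau)\le\tfrac14(d-1)_+^2+\varsigma. \tag{A1}$$

Let $\mathbf M'$ be an independent copy of $\mathbf M$, and write $\det(\mathbf A^\top\mathbf A+z)=\sum_kc_kz^k$. Distinct minors of $\mathbf M'$ are orthogonal, and those of order $k$ have second moment $k!N^{-k}$. Expansion in minors gives (see also Ref. [7])

$$\mathbb E_{\mathbf M'}\det(\mathbf A+\tau^{1/4}\mathbf M')^2=\sum_kc_k\,k!\Big(\frac{\sqrt\tau}N\Big)^k=\int_0^\infty e^{-u}\det\Big(\mathbf A^\top\mathbf A+\frac{\sqrt\tau\,u}N\Big)du .$$

The part $u\ge N\sqrt\tau$ contributes at least $e^{-N\sqrt\tau}\det(\mathbf A^\top\mathbf A+\tau)$.

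The matrix on the left has the law of $\mathbf 1-\mathbf M(\mathbf D^2+\sqrt\tau)^{1/2}$. Let $e_k$ be the $k$th elementary symmetric polynomial of the diagonal entries. By the same expansion and Maclaurin's inequality, the mean squared determinant is

$$\sum_{k=0}^N\frac{k!}{N^k}e_k(\mathbf D^2+\sqrt\tau)\le\sum_{k=0}^Ne^{-k(k-1)/2N}(d+\sqrt\tau)^k\le2(N+1)e^{N(d+\sqrt\tau-1)_+^2/2}.$$

For small $\tau$ and large $N$, Jensen's inequality now gives Eq. (A1) in expectation, with $\varsigma/2$ in place of $\varsigma$.

The function $\ln\det(\mathbf A^\top\mathbf A+\tau)$ is $g/\sqrt\tau$-Lipschitz in the standard Gaussians $\sqrt N\mathbf M$. A deviation of order $N$ therefore has probability $e^{-c'N^2}$, with $c'>0$ independent of $N$. Take a union bound over a fine net of matrices $\mathbf D$ in the supremum norm, which has $e^{O(N)}$ points. When $\|\mathbf M\|_{\rm op}\le3$, the left side of Eq. (A1) is Lipschitz in that norm, uniformly in $N$. This proves the claim.

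### 2. Every slow point carries weight

Let $\mathbf y\in\mathcal S_T$ and $\mathbf D=\operatorname{diag}f'(\mathbf y)$. Draw $\mathbf v\sim\mathcal N(0,T(\mathbf A^\top\mathbf A+\tau)^{-1})$. Its density is at most $\det(\mathbf A^\top\mathbf A+\tau)^{1/2}\gamma_T(\mathbf{Av})$. By Markov's inequality, with probability at least $1/2$,

$$N^{-1}\sum_iv_i^4\le12T^2/\tau^2,\qquad\|\mathbf{Av}\|^2\le4T.$$

For these $\mathbf v$, Taylor's formula gives $\|\mathbf F(\mathbf y+\mathbf v)-\mathbf{Av}\|\le CT/\tau$. Choose $T\le\varsigma$ so small that $\|\mathbf v\|\le\varsigma$ and $\|\mathbf F(\mathbf y+\mathbf v)\|^2\le\|\mathbf{Av}\|^2+\varsigma T$. With high probability, every $\mathbf y\in\mathcal S_T$ then satisfies

$$\int_{\|\mathbf y'-\mathbf y\|\le\varsigma}\gamma_T(\mathbf F(\mathbf y'))\,d\mathbf y'\ge e^{-N(\Sigma(\mathbf y)+2\varsigma)}. \tag{A2}$$

All these balls lie in $\{\|\mathbf y'\|\le3g+2\}$.

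### 3. Conditioning on the trajectory

We combine Gaussian conditioning, as in Ref. [12], with large deviations for empirical measures, as in Ref. [13].

Let $Q_1,\dots,Q_K$ be the Gram–Schmidt basis of $f(X^0),\dots,f(X^{K-1})$. Put $\xi_j=UQ_j$ and $\omega=(X_0,\xi_1,\dots,\xi_K)$. Inductively, $X^k$ is a linear combination of $X_0,\xi_1,\dots,\xi_k$ with a nonzero last coefficient. Since $f$ is strictly increasing, the construction never degenerates. Each $Q_j$ is a bounded Lipschitz function of $\omega$.

Likewise, let $\mathbf q_j$ be the Gram–Schmidt basis of the $f(\mathbf x^k)$. Put $\boldsymbol\xi_j=\mathbf{Mq}_j$ and $\omega_i=(x_i^0,\xi_{1,i},\dots,\xi_{K,i})$. The vector $\mathbf q_j$ depends only on $\mathbf x^0$ and the earlier $\boldsymbol\xi$'s. Hence the $\omega_i$ are independent copies of $\omega$. Given them, $\mathbf M$ keeps its Gaussian law on the orthogonal complement of the $\mathbf q_j$. By induction and the law of large numbers, in probability,

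$$\|\mathbf q_j-(Q_j(\omega_i))_i\|\to0,\qquad\|\mathbf x^k-(X^k(\omega_i))_i\|\to0. \tag{A3}$$

For any $\mathbf y$, define

$$p_j=\langle\mathbf q_j,f(\mathbf y)\rangle,\qquad b^2=T+\|f(\mathbf y)\|^2-\sum_jp_j^2,\qquad\mathbf z=\Big(\mathbf y-\sum_jp_j\boldsymbol\xi_j\Big)\Big/b.$$

The conditional expectation of $\gamma_T(\mathbf F(\mathbf y))$ is $\gamma_{b^2}(\mathbf y-\sum_jp_j\boldsymbol\xi_j)$.

Let $\nu_{\mathbf y}$ be the empirical law of $(\omega_i,z_i)$, and let $\nu_0=\mathrm{Law}(\omega)\otimes\mathcal N(0,1)$. The sets $\mathcal C_\lambda=\{\nu:\mathrm{KL}(\nu\|\nu_0)\le\lambda\}$ are compact in the bounded-Lipschitz metric. Consider

$$\mathcal B_\lambda=\{\mathbf y:\|\mathbf y\|\le3g+2,\ \operatorname{dist}(\nu_{\mathbf y},\mathcal C_\lambda)\ge\varsigma\}.$$

On the event $\max_j\|\boldsymbol\xi_j\|\le2$, round $(p,b)$ to a grid of mesh $1/N$. As $b\ge\sqrt T$, this changes the conditional density by a bounded factor and $\nu_{\mathbf y}$ by $O(1/N)$. For each of the polynomially many grid points, integration over $\mathbf y$ makes the $z_i$ independent standard Gaussians. Sanov's theorem thus bounds the expected weight of $\mathcal B_\lambda$ on this event by $e^{-N\lambda+o(N)}$.

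By Markov's inequality, with high probability this weight is at most $e^{-N(\lambda-\varsigma)}$ for every $\lambda\in\varsigma\mathbb N$ below $g^4+4$. Given $\mathbf y\in\mathcal S_T$, choose such a $\lambda$ in $(\Sigma(\mathbf y)+3\varsigma,\Sigma(\mathbf y)+4\varsigma]$. The ball in Eq. (A2) cannot be contained in $\mathcal B_\lambda$. Hence there is $\mathbf y'$ with

$$\|\mathbf y'-\mathbf y\|\le\varsigma,\qquad\operatorname{dist}(\nu_{\mathbf y'},\mathcal C_{\Sigma(\mathbf y)+4\varsigma})<\varsigma. \tag{A4}$$

### 4. Passage to the limit

Suppose Proposition 2 fails for every $\delta$. We can then take $\varsigma\to0$, $\delta=T\to0$ and $N\to\infty$, and choose realizations that contain a violating point $\mathbf y$ and satisfy Eq. (A4). We can also require Eq. (A3), and convergence of the empirical law and second moments of the $\omega_i$.

Along a subsequence, the violating index $k$ is constant, and $p$, $b$ and $\nu_{\mathbf y'}$ converge. Let $(\omega,Z)$ have the limiting law, with $Z$ conditionally independent of $\Omega$ given $\omega$. Put $Y=\sum_jp_j\xi_j+bZ$. The empirical law of $(\omega_i,y_i)$ converges to that of $(\omega,Y)$.

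The functions $f$, $f'$ and $Q_j$ are bounded and continuous. Therefore $p_j=\langle Q_j,f(Y)\rangle$, Eq. (6) holds, and $\Sigma(\mathbf y)$ converges to the right side of Eq. (7). Lower semicontinuity of relative entropy gives Eq. (7). So $Y$ is admissible, and it is nonzero because $r\le\|\mathbf y\|\le3\|f(\mathbf y)\|+\delta$.

Finally, $\liminf\|\mathbf y\|\ge\|Y\|$. The coordinates of $\mathbf x^k$ are uniformly square integrable and $\|\mathbf y\|$ is bounded, so $\langle\mathbf x^k,\mathbf y\rangle\to\langle X^k,Y\rangle$. Thus $\limsup|\cos(\mathbf x^k,\mathbf y)|\le|\cos(X^k,Y)|$, a contradiction. ∎

## Appendix B: Expansion near the transition

### 1. Gaussian approximation

Let $\sigma=\|f(Y)\|>0$. Since $f'\le g$, Eq. (7) gives $H(Z)\le C\epsilon^2$. We apply Talagrand's inequality [14],

$$W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1)),$$

conditionally on $\Omega$. It yields a standard Gaussian $Z_0$, independent of $\Omega$, with $\|Z-Z_0\|\le C\epsilon$. Thus

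$$Y=Y_0+\zeta,\qquad Y_0=UPf(Y)+bZ_0\sim\mathcal N(0,\sigma^2),\qquad\|\zeta\|\le C\epsilon\sigma.$$

In particular, $m:=1-\|Y\|^2/\sigma^2$ is $O(\epsilon)$. Since $Y_0\perp V_0$, we get $|\langle\hat Y,V_0\rangle|\le C\epsilon$. Furthermore,

$$\sigma\le\|f(Y_0)\|+C\epsilon\sigma\le g\sigma(1-c\sigma^2)+C\epsilon\sigma,$$

so $\sigma^2\le C\epsilon$.

Put $a=\mathbb Ef'(Y_0)$ and $\tilde f(y)=f(y)-ay$. Then $\|\tilde f(Y_0)\|\le C\sigma^3$, and Gaussian integration by parts gives $\tilde f(Y_0)\perp\mathcal G+\mathbb RZ_0$. The bound $|\tilde f'(y)|\le C(\sigma^2+\min(y^2,1))$ implies

$$|\tilde f(Y)-\tilde f(Y_0)|\le C\min\big\{|\zeta|,\ |\zeta|(\sigma^2+Y_0^2)+|\zeta|^{5/3}\big\}.$$

Use Hölder's inequality, with exponents $6$ and $6/5$ for the last term, and note that $(\epsilon\sigma)^{5/3}\le C\epsilon^2\sigma$. We obtain

$$\|\tilde f(Y)\|\le C\epsilon\sigma,\qquad|\langle\xi,\tilde f(Y)\rangle|\le C\epsilon^2\sigma\|\xi\|\quad(\xi\in\mathcal G+\mathbb RZ_0). \tag{B1}$$

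Expanding $\sigma^2=\|aY+\tilde f(Y)\|^2$, with $Y=Y_0+\zeta$ in the cross term, gives $a^2(1-m)=1+O(\epsilon^2)$. Taylor's formula gives

$$|\mathbb Ef'(Y)^2-\mathbb Ef'(Y_0)^2|\le C(\sigma\|\zeta\|+\|\zeta\|^2)\le C\epsilon^2,$$

and $\operatorname{Var}f'(Y_0)\le C\sigma^4$. Therefore

$$a=1+m/2+O(\epsilon^2),\qquad\mathbb Ef'(Y)^2=1+m+O(\epsilon^2). \tag{B2}$$

### 2. Cancellation in the entropy bound

Let $\mathbf 1+B$ be the second-moment matrix of $(\xi_1,\dots,\xi_K,Z)$. Gaussians maximize entropy at given second moments, so

$$H(Z)\ge\tfrac12\operatorname{tr}\big[B-\ln(\mathbf 1+B)\big].$$

The eigenvalues of $B$ are therefore $O(\epsilon)$, and $\operatorname{tr}B^2\le4(1+C\epsilon)H(Z)$.

Let $e=(p_1,\dots,p_K,b)/\sigma$, where $p_j=\langle Q_j,f(Y)\rangle$. This is a Euclidean unit vector, and $e^\top Be=-m$. Computing the trace in a basis containing $e$, and using Eqs. (7) and (B2), gives

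$$m^2+2|Be+me|^2\le\operatorname{tr}B^2\le(1+C\epsilon)(m+C\epsilon^2)_+^2 .$$

It follows that $m\ge-C\epsilon^2$. Define $\eta=|m|/2+\epsilon^2$, so that $\eta=m/2+O(\epsilon^2)$. The leading terms $m^2$ cancel, leaving $|Be+me|^2\le C\epsilon^2\eta$.

The $j$th coordinate of $\sigma(Be+me)$ is $\langle Y,UQ_j\rangle-(1-m)\langle f(Y),Q_j\rangle$. Hence, for $w\in\mathcal V$,

$$|\langle Y,Uw\rangle-(1-m)\langle f(Y),w\rangle|\le C\epsilon\sqrt\eta\,\sigma\|w\|.$$

Since $Y_0\perp w_\perp$, Eq. (B1) gives

$$|\langle f(Y),w\rangle-a\langle Y,w_\parallel\rangle|\le C\epsilon^2\sigma\|w_\parallel\|+C\epsilon\sigma\|w_\perp\|.$$

Together with $(1-m)a=1-\eta+O(\epsilon^2)$, these two estimates prove Eq. (8). ∎

## Appendix C: Uniform bound on the correlation time

Let $\Delta=\|X\|^2$. Equation (2) gives

$$\tfrac12\dot\Delta\le\Delta\big[g(1-\Delta+O(\Delta^2))-1\big],$$

so $\Delta\le2\epsilon$ at all times, and $a=1+\epsilon-\Delta+O(\epsilon^2)$. In the rest of this appendix, $t$ and $s$ denote the new time $\theta$, and $\ell=\epsilon^{-2}$.

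### 1. Integral equation

The third Hermite component of $f(X)/(a\sqrt\Delta)$ has norm $\sqrt{2/3}\,\Delta(1+O(\epsilon))$ and a fixed sign. The higher components have total norm $O(\Delta^2)$. Mehler's formula gives

$$\langle n_t,n_s\rangle=W(t,s)\Psi(t,s),\qquad W=\tfrac23\Delta_t\Delta_s\,\rho^2\,(1+O(\epsilon)). \tag{C1}$$

The restriction $S=U|_{\mathcal G}$ is an isometry, and $V'=(S-1)V+Un$. Both $V_0$ and $Un_t$ are orthogonal to $S\mathcal G$, and $V_0\perp Un_t$. Duhamel's formula therefore gives

$$\Psi(t,s)=G(t,s)+\int_0^t\!\!\int_0^sG(t-t',s-s')\,(W\Psi)(t',s')\,ds'\,dt', \tag{C2}$$

where

$$G(v,v')=e^{-v-v'}\sum_k\frac{(vv')^k}{k!^2}=e^{-v-v'}I_0(2\sqrt{vv'})\asymp\frac{e^{-(\sqrt v-\sqrt{v'})^2}}{(1+\sqrt{vv'})^{1/2}}. \tag{C3}$$

Termwise integration shows that, for $0\le\beta\le1/2$,

$$\int_0^\infty G(v,v')e^{\beta|v-v'|}\,dv'\le4e^{2\beta^2v}. \tag{C4}$$

The function $k=e^{t+s}\Psi$ also solves $k=1+\int_0^t\int_0^s(1+W)k$. Since $0\le W\le C\epsilon^2$ and $I_0'\le I_0$,

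$$G\le\Psi\le e^{C\sqrt{ts}/\ell}G. \tag{C5}$$

In particular, $\Psi>0$, and $D(t)\asymp(1+t)^{-1/2}$ for $t\le2\ell$.

### 2. Regularity and amplitude

We first show that

$$ce^{-(t-s)/\ell}\le D(t)/D(s)\le e^{C(t-s)/\ell}\qquad(\ell/2\le s\le t). \tag{C6}$$

The upper bound follows from $D'=\|n\|^2-\|V'\|^2$, obtained by taking the squared norm of $V'+V$ in Eq. (3).

For the lower bound, given $s_0$, define $O_t=e^{(t-s_0)(S-1)}V_{s_0}$ for $t\ge s_0$. The quantity $\|O_t\|^2$ is the right side of Eq. (C2) at $(t,t)$, with the integral restricted to $[0,s_0]^2$. Together with Eq. (C4), this gives

$$\|O_t\|^2\le D(t),\qquad\|V_t-O_t\|^2\le C\epsilon^2(t-s_0)\max_{[s_0,t]}D. \tag{C7}$$

Let $s_1$ maximize $e^{s/\ell}D(s)$ on $[\ell/2,t]$. By maximality and Eq. (C5), $D\le CD(s_1)$ on $[s_1-\ell/4,s_1]$. Take $s_0=s_1-v$, with $v$ a small absolute multiple of $\ell$. Equation (C7) gives $\|O_{s_1}\|^2\ge D(s_1)/4$. By Eq. (C3), adding $h$ to two arguments of $G$ that are both at least $v$ multiplies $G$ by at least $c(1+h/v)^{-1/2}$. Thus

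$$D(t)\ge c\big(1+(t-s_1)/\ell\big)^{-1/2}D(s_1)\ge ce^{-(t-s)/\ell}D(s),$$

which proves Eq. (C6).

Now let $t\ge\ell$, $0\le h\le v\le\ell/2$, $t\le s\le t+v$, and $s_0=t-v$. Because $S$ is an isometry,

$$\frac d{dh}\langle O_{t+h},O_{s+h}\rangle=-\langle O'_{t+h},O'_{s+h}\rangle.$$

The norm $\|O'\|$ is nonincreasing, and its square integrates to at most $D(s_0)$. Hence $\|O'\|^2\le CD(t)/v$ from time $t$ onward. With Eq. (C7), we obtain

$$\begin{aligned}\|V_{t+h}-V_t\|&\le C(\epsilon\sqrt v+h/\sqrt v)\sqrt{D(t)},\\ |\Psi(t+h,s+h)-\Psi(t,s)|&\le C(\epsilon\sqrt v+h/v)D(t).\end{aligned} \tag{C8}$$

The choice $v=h/\epsilon$ gives

$$1-\rho(t,s)\le C\epsilon|t-s|\qquad(t,s\ge\ell). \tag{C9}$$

The same arguments apply from time $u_0\ell$ onward for any fixed $u_0>0$, with constants depending on $u_0$.

The function $\Lambda=\epsilon D/\Delta$ satisfies $\Lambda(0)=1$ and

$$\Lambda'=2(1/a-1)\Lambda=2\epsilon D-2\epsilon(1+O(\epsilon))\Lambda.$$

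Solve this by variation of constants at a time $t\ge u_0\ell$. For $t-s\le\epsilon^{-3/2}$, Eq. (C8) gives $D(s)/D(t)\to1$. Earlier times are negligible, since $D(s)/D(t)\le C\epsilon^{-1}e^{(t-s)/\ell}$ by Eqs. (C5) and (C6). Thus $\Lambda/D\to1$, and uniformly at times beyond $u_0\ell$,

$$\Delta=(1+o(1))\epsilon,\qquad W=(\tfrac23+o(1))\epsilon^2\rho^2. \tag{C10}$$

### 3. Growth and a criterion for exponential decay

Let $t\ge(m_0+2)\ell$. In Eq. (C2) at $(t,t)$, retain only the times $t',s'\in[t-m_0\ell,t-\ell]$ with $|t'-s'|\le c/\epsilon$. There $\rho\ge1/2$, $W\ge c\epsilon^2$, and $G\ge c(t-t')^{-1/2}$. Hence

$$D(t)\ge c(\sqrt{m_0}-1)\min_{[t-m_0\ell,\,t-\ell]}D.$$

Fix $m_0$ so that the prefactor exceeds $2$. Iterating backward and using Eqs. (C5) and (C6), we find an absolute $\kappa>0$ such that

$$\frac{D(s)}{D(t)}\le C\big(1+\sqrt{\ell/s}\big)e^{-\kappa(t-s)/\ell}\qquad(0<s\le t). \tag{C11}$$

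It also follows that $D(t)\ge c\epsilon$ and $D(t)\ge cG(t,t)e^{\kappa t/\ell}$.

Set $\mu=\sqrt\kappa/2$. For a finite horizon $t_*$, define

$$[\varphi]=\sup_{t,s\le t_*}e^{\mu\epsilon|t-s|}\varphi(t,s).$$

Divide Eq. (C2) by $\sqrt{D(t)D(s)}$. By Eq. (C3), its first term is at most

$$Ce^{-(\sqrt t-\sqrt s)^2/2-\kappa(t+s)/2\ell}\le Ce^{-\mu\epsilon|t-s|}.$$

In the integral, use $W\le C\epsilon^2\rho^2$ and

$$2\sqrt{\frac{D(t')D(s')}{D(t)D(s)}}\le\frac{D(t')}{D(t)}+\frac{D(s')}{D(s)}.$$

For each summand, integrate out the other time by Eq. (C4), then apply Eq. (C11). The result is

$$[\rho]\le C_1+C_1[\rho^3],$$

with $C_1\ge1$ absolute. We take $C_1$ large enough to bound the time integral in Eq. (C15) below as well. Put $\vartheta=(6C_1)^{-1/2}$. If $\rho\le\vartheta$ at all lags of at least $R/\epsilon$ up to time $t_*$, then $[\rho^3]\le e^{\mu R}+\vartheta^2[\rho]$, and so

$$[\rho]\le3C_1e^{\mu R}. \tag{C12}$$

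It remains to verify this hypothesis at all times, for some absolute $R$.

### 4. The limit at a first violation

By Eqs. (C3) and (C5), $\rho(t,s)\le Ce^{-\epsilon^2(t-s)^2/16}$ for $t,s\le2\ell$. Fix $R$ so large that this is below $\vartheta$ at lags of at least $R/\epsilon$. Suppose that along a sequence $\epsilon\to0$ there is a first time $t_*\ge2\ell$ at which $\rho=\vartheta$ at such a lag. We will bound $R$ by an absolute constant.

By Eqs. (C6) and (C8), a subsequence of

$$\Psi(t_*+u\ell,\ t_*+u\ell-r/\epsilon)/D(t_*)$$

converges locally uniformly to a function $\psi(u,r)$. Its domain is $(u_-,0]\times\mathbb R$, where $u_-=-\lim t_*/\ell\in[-\infty,-2]$. It is locally Hölder continuous and even in $r$. Write $\bar D(u)=\psi(u,0)$ and $\bar\rho=\psi/\bar D$.

The function $\bar\rho$ is the limit of $\rho$. It obeys $\bar\rho\le\vartheta$ for $r\ge R$, and $\bar\rho\le3C_1e^{\mu(R-|r|)}$. Equation (C12) also keeps the rescaled violating lag bounded, so $\bar\rho(0,r_*)=\vartheta$ for some $r_*\ge R$.

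The triangle inequality for unit vectors makes $\sqrt{1-\bar\rho}$ subadditive in $r$. With Eq. (C9), this gives, for $u\ge u_-+1$,

$$|\bar\rho(u,r)-\bar\rho(u,r')|\le C|r-r'|^{1/2},\qquad1-\bar\rho(u,r)\ge\frac{1-\vartheta}{\lceil R/r\rceil^2}\quad(r>0). \tag{C13}$$

The asymptotics of $I_0$ give

$$\epsilon^{-1}G(v\ell,v\ell-r/\epsilon)\to p_v(r)=(4\pi v)^{-1/2}e^{-r^2/4v}.$$

In Eq. (C2), the bounds (C4) and (C11) make the contributions from large lags and from both ends of the time integral uniformly small. Using Eq. (C10) on the rest, we obtain

$$\psi(u,\cdot)=Ap_{u-u_-}+\frac23\int_{u_-}^u\bar D(u')\,p_{u-u'}*\bar\rho(u',\cdot)^3\,du', \tag{C14}$$

where $A=\lim\epsilon/D(t_*)$. The first term is absent if $u_-=-\infty$. By interior parabolic regularity, $\psi$ is a classical solution of $\psi_u=\psi_{rr}+\frac23\bar\rho^2\psi$.

### 5. The limit decreases with the lag

Suppose first that $u_-$ is finite. Regard $\bar D$ as given, and write the nonlinearity in Eq. (C14) as $\min(\psi,\bar D)^3/\bar D^2$. It is nondecreasing and uniformly Lipschitz in $\psi\ge0$. By Eq. (C5), $\psi$ is bounded in $L^1(dr)$, so Picard iteration from zero converges to it in that norm. Every iterate is even and nonincreasing on $r\ge0$, and hence so is $\psi$.

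If $u_-=-\infty$, we use moving planes, as is done for entire parabolic solutions in Ref. [15]. By Eq. (C11),

$$\frac23\int_{-\infty}^u\frac{\bar D(u')}{\bar D(u)}\,du'\le C_1. \tag{C15}$$

For $r\ge\lambda>0$, set $d_\lambda(u,r)=\bar\rho(u,2\lambda-r)-\bar\rho(u,r)$. Let $p^\lambda$ be the Dirichlet heat kernel on $(\lambda,\infty)$. Then

$$d_\lambda(u,r)=\frac23\int_{-\infty}^u\!\int_\lambda^\infty\frac{\bar D(u')}{\bar D(u)}\,p^\lambda_{u-u'}(r,r')\big[\bar\rho(u',2\lambda-r')^3-\bar\rho(u',r')^3\big]\,dr'\,du'. \tag{C16}$$

Call $\lambda$ *good* if $d_\lambda\ge0$ everywhere. The bracket in Eq. (C16) is at least $-3\bar\rho(u',r')^2d_\lambda^-$, where $d_\lambda^-$ is the negative part. If $d_\lambda\ge0$ for all $u$ and all $r\in[\lambda+\varsigma,R]$, then $p_v^\lambda\le Cv^{-1/2}$ gives

$$\sup d_\lambda^-\le(3C_1\vartheta^2+C\varsigma)\sup d_\lambda^-.$$

For a fixed small $\varsigma$, this forces $\lambda$ to be good. In particular, every $\lambda\ge R$ is good.

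The good set is closed. To see that it is open, let $\lambda$ be good. By Eq. (C13), $d_\lambda(u,2\lambda)=1-\bar\rho(u,2\lambda)$ is bounded below uniformly in $u$. The same holds on a fixed interval around $2\lambda$. The bracket in Eq. (C16) is at least $d_\lambda^3$. Retaining $1\le u-u'\le2$ and using Eq. (C6), we see that $d_\lambda$ is uniformly positive on $[\lambda+\varsigma/2,R]$. By Eq. (C13) and the preceding criterion, all nearby values of $\lambda$ are good.

Thus every $\lambda>0$ is good, and $\psi$ is again nonincreasing on $r\ge0$.

### 6. A bound on the width

Choose an absolute $L$ with $\pi^2/L^2\le\min(\kappa,1/6)$. By Eq. (C5), we can also require $\bar\rho(u_-+1,L)\le3/4$ when $u_-$ is finite. Put $q(u)=\bar\rho(u,L)$ and

$$\Phi(u)=-\int_0^L\psi_r\sin\frac{\pi r}L\,dr=\frac\pi L\int_0^L\psi\cos\frac{\pi r}L\,dr.$$

Monotonicity and integration by parts give

$$0\le\Phi\le\bar D,\qquad\Phi'\ge(2q^2-\pi^2/L^2)\Phi,\qquad\bar D'\le\tfrac23\bar D. \tag{C17}$$

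We claim that $\Phi\ge c\bar D$ for $u\ge u_-+1$, with $c$ independent of $R$. When $q\le3/4$, this follows from the Hölder bound in Eq. (C13), since a fixed part of the drop of $\bar\rho$ must occur away from the ends of $[0,L]$. When $q>3/4$, Eq. (C17) gives $(\Phi/\bar D)'\ge\frac14\Phi/\bar D$. It therefore suffices to find an earlier time with $q\le3/4$.

For finite $u_-$, the time $u_-+1$ serves. If $u_-=-\infty$ and there were no such time, $\Phi/\bar D$ would tend to zero as $u\to-\infty$. This is impossible, because the two bounds in Eq. (C13) keep it above a positive number depending on $R$. The claim follows.

Let $\mathcal E(u)=\exp(\frac23\int_u^0q^2)$. Since $\bar D(0)=1$, Eq. (C17) gives $\mathcal E(u)^3\le Ce^{\kappa|u|}/\bar D(u)$. By Eq. (C11),

$$\bar D(u)\mathcal E(u)\le C\bar D(u)^{2/3}e^{\kappa|u|/3}\le Ce^{-\kappa|u|/3}.$$

The mass $\Xi(u)=\int_0^\infty\psi\,dr$ satisfies $\Xi'\le\frac23q^2\Xi+\frac23L\bar D$. Gronwall's inequality gives, for $u\ge u_-+1$,

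$$\Xi(0)\le Ce^{-\kappa|u|/3}\,\Xi(u)/\bar D(u)+C.$$

If $u_-$ is finite, take $u=u_-+1$, where $\Xi/\bar D\le C$ by Eq. (C5). Otherwise let $u\to-\infty$, using Eq. (C12) to bound $\Xi/\bar D$. In both cases $\Xi(0)\le C_2$, with $C_2$ independent of $R$.

Monotonicity also gives $\Xi(0)\ge\vartheta r_*\ge\vartheta R$. For $R>C_2/\vartheta$ and small $\epsilon$, there is therefore no violation. Equation (C12) then holds for every horizon. With Eq. (C1), this proves Eq. (4).

It remains to bound $\int_0^s\Psi(s,s')\,ds'$ for $s\le t$. If $s\le2\ell$, Eqs. (C4) and (C5) bound it by $C\le CD(t)/\epsilon$. If $s\ge2\ell$, Eqs. (4) and (C11) bound it by

$$CD(s)\int_0^s\big(1+\sqrt{\ell/s'}\big)^{1/2}e^{-\mu\epsilon(s-s')}\,ds'\le CD(t)/\epsilon.$$

This proves Eq. (5). The last assertion of Proposition 1 follows from Eq. (C10) and $a=1+O(\epsilon)$. ∎

## Appendix D: Slow points at the radius of the trajectory

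We use a second moment followed by concentration, as in Ref. [16]. The ratio $\mathbb Ef(\sqrt\Delta z)^2/\Delta$ decreases strictly from $g^2$ to $0$. Hence $\Delta=T+\mathbb Ef(\sqrt\Delta z)^2$ has a unique solution $\Delta_T$, which tends to $\Delta_*$ as $T\to0$.

Let $\mathcal B$ be the set on which both $\|\mathbf y\|^2$ and $T+\|f(\mathbf y)\|^2$ are within $N^{-1/3}$ of $\Delta_T$. Let $\mathcal Z$ be its weight. The law $\mathcal N(0,\Delta_T\mathbf 1)$ concentrates on $\mathcal B$, so

$$\mathbb E\mathcal Z=\int_{\mathcal B}\gamma_{T+\|f(\mathbf y)\|^2}(\mathbf y)\,d\mathbf y=e^{o(N)}.$$

The second moment is the integral over $\mathcal B^2$ of a product of $N$ centered bivariate Gaussian densities. Their covariance is $T\delta_{ab}+\langle f(\mathbf y^a),f(\mathbf y^b)\rangle$, with $a,b\in\{1,2\}$. Rounding it to a grid of mesh $1/N$ costs a bounded factor, and each rounded density integrates to at most one. Thus $\mathbb E\mathcal Z^2=O(N^3)$.

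By the Paley–Zygmund inequality, $\mathcal Z\ge e^{-o(N)}$ with probability at least $e^{-o(N)}$. For $T\le1$, the volume of $\mathcal B$ is at most $C_g^N$. On this event, therefore,

$$\min_{\mathcal B}\|\mathbf F\|^2\le T\ln(C_g'/T).$$

The quantity $\min_{\mathcal B}\|\mathbf F\|$ is $g/\sqrt N$-Lipschitz in $\sqrt N\mathbf M$. Gaussian concentration gives the same bound, up to $o(1)$, with high probability. Taking $T$ small proves Proposition 4. ∎

## References

[1] D. Sussillo and O. Barak, Neural Comput. **25**, 626 (2013).

[2] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[3] G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).

[4] S. Wang and H. Huang, *How high dimensional neural dynamics are confined in phase space*, arXiv:2410.19348.

[5] J. Qiu and H. Huang, arXiv:2401.10009.

[6] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen, arXiv:2210.07877.

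[7] J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.

[8] S. J. Fournier, A. Pacco, V. Ros, and P. Urbani, arXiv:2503.20908.

[9] *On the relationship between equilibria and dynamics in large, random neuronal networks*, arXiv:2510.19091.

[10] A. Crisanti and H. Sompolinsky, Phys. Rev. E **98**, 062120 (2018).

[11] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[12] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[13] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[14] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[15] P. Poláčik, Commun. Partial Differ. Equ. **31**, 1615 (2006).

[16] A. M. Frieze, Discrete Math. **81**, 171 (1990).
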